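# Probabilistic Constraints with a Normal Technology Matrix: Convexity When the Covariances Are Proportional within a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the entries of $A$ and $\beta$ be jointly normal. Prékopa proved that $\mathsf P(Ax\le\beta)\ge p$ defines a convex set for every $p\ge1/2$ when certain covariance matrices are exactly proportional. We obtain the same conclusion whenever the covariance matrix of each linear combination of the rows of $(A,-\beta)$ lies between $cS$ and $2cS$, where $S$ is fixed and $c$ may depend on the combination. The expectations and dimensions are arbitrary, and the factor 2 cannot be increased. For sums of two independent matrices of Prékopa's type, the best factor between the two column covariance matrices is 9.

## 1 Introduction

The subject of this paper is the function

$$G(x)=\mathsf P(Ax\le\beta),\qquad x\in\mathbb R^n,\tag{1.1}$$

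where the entries of the $m\times(n+1)$ matrix $X=(A,-\beta)$ have a joint normal distribution, possibly degenerate. It appears in the program

$$G(x)\ge p,\qquad x\in\mathcal X,\qquad \min f(x),\tag{1.2}$$

in which the set $\mathcal X$ and the function $f$ are convex. We ask which covariance structures make the first constraint convex at every level $p\ge1/2$. Below $1/2$ convexity can fail even for one row.

For $y\in\mathbb R^m$ let $T(y)$ be the covariance matrix of $X^Ty$, and write $\preceq$ for the semidefinite order. Consider the following condition, with a constant $\kappa\ge1$: there are a matrix $S\succeq0$ and numbers $c(y)\ge0$ such that

$$c(y)S\preceq T(y)\preceq\kappa\,c(y)S\qquad\text{for all }y\in\mathbb R^m.\tag{1.3}$$

Prékopa [14, Theorems 3 and 4] proved convexity for $p\ge1/2$ in two cases. In the first, the cross-covariance matrices of the columns of $X$ are $s_{ij}C$, so that $T(y)=(y^TCy)S$. In the second, the rows are independent and have proportional covariance matrices. Burkauskas [3] admitted dependent rows with proportional cross-covariances. All these cases satisfy (1.3) with $\kappa=1$. For independent rows, Prékopa, Yoda and Subasi [15] showed that the approach through uniform quasi-concavity of the factors of $G$ essentially requires proportionality.

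Other work relaxes the covariance assumption and raises the level $p$. Henrion and Strugarek [9] treat independent rows, above a threshold depending on the expectations and covariances. Thresholds for elliptical distributions and copula models are given in [11], [16] and [17].

We keep the level $1/2$. Our main result, Theorem 5, states that **under (1.3) with $\kappa=2$ the set $\{x: G(x)\ge p\}$ is convex for every $p\ge1/2$**. In particular, Prékopa's conclusion holds on an explicit neighbourhood of each nonsingular covariance matrix in his class, and the relative size of this neighbourhood does not depend on $m$ or $n$. Theorem 6 gives the same conclusion when

$$T(y)=(y^TC_1y)S_1+(y^TC_2y)S_2,\qquad C_1,C_2\succeq0,\qquad 0\preceq S_1\preceq S_2\preceq\kappa S_1,\tag{1.4}$$

with $\kappa=9$. By Theorem 7 both constants are best possible.

Section 2 contains two planar theorems. Section 3 reduces the general case to them by Ehrhard's symmetrization [4], and Section 4 concerns the solution of (1.2). The planar argument is a maximum principle in which the covariance matrix is reduced to rank one. It draws on Borell's heat equation proof of Ehrhard's inequality [1], on localization ([12], [5]), and on the use of an auxiliary velocity in Harnack estimates [7], [8]. Milman, Nakamura and Tsuji [13] have obtained Gaussian inequalities with different covariance matrices, but for centred convex sets, which ours are not.

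Let $\gamma$ be the standard normal measure, and let $\Phi$ and $\phi$ be the univariate distribution function and density. We rely on the following theorem of Ehrhard [4] (for $\alpha_0+\alpha_1=1$) and Borell [2].

**THEOREM 1** *If $K_0,K_1$ are closed convex sets of positive measure, $\alpha_0,\alpha_1>0$ and $\alpha_0+\alpha_1\ge1$, then*

$$\Phi^{-1}\gamma(\alpha_0K_0+\alpha_1K_1)\ge\alpha_0\Phi^{-1}\gamma(K_0)+\alpha_1\Phi^{-1}\gamma(K_1).$$

From now on $1/2\le p<1$ and $t=\Phi^{-1}(p)\ge0$. Convexity at $p=1$ follows by intersection. For a closed convex set $K$ with $\gamma(K)=p$, put

$$g=-\int_Ky\,d\gamma,\qquad M=\int_K(I-yy^T)\,d\gamma,\qquad N=M-\frac t{\phi(t)}gg^T.\tag{1.5}$$

The gradient and Hessian of $x\mapsto\gamma(K-x)$ at $0$ are $-g$ and $-M$. By Theorem 1, $\Phi^{-1}\gamma(K-x)$ is concave in $x$. Hence $N\succeq0$ and $M\succeq0$.

We write $q_\alpha[\zeta]=\min\{r:\mathsf P(\zeta\le r)\ge\alpha\}$ for $0<\alpha<1$. Every $\zeta$ below is a continuous function of a normal vector, so its support is an interval. Convergence in distribution to such a variable therefore implies convergence of the quantiles.

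## 2 Theorems concerning normal distributions in the plane

We begin with formulas valid in any dimension. For a convex function $\psi$ and $Y\sim\mathrm N(x,\Sigma)$, let

$$F(r,x,\Sigma)=\mathsf P(\psi(Y)\le r),\qquad Q(x,\Sigma)=q_p[\psi(Y)].$$

By Theorem 1, $Q$ is convex in $x$. Suppose that $F$ is smooth and $F_r>0$, and let $\nabla$ refer to $x$. Differentiate $F(Q,x,\Sigma)=p$ and use the heat equation. The derivative of $Q$ with respect to $\Sigma$ in a direction $\Theta$ is then $\frac12\operatorname{tr}(R\Theta)$, where

$$R=-\frac{\nabla^2F}{F_r}=\nabla^2Q+w\nabla Q^T+\nabla Q\,w^T,\qquad w=\frac{\nabla F_r+\frac12F_{rr}\nabla Q}{F_r}.\tag{2.1}$$

If $\Sigma=LL^T$ with $L$ invertible, and (1.5) is formed for $K=\{y:\psi(x+Ly)\le Q\}$, then

$$L^T\nabla Q=g/F_r,\qquad L^TRL=M/F_r.\tag{2.2}$$

Thus $R\succeq0$, which is the infinitesimal form of a comparison theorem of Fogarty [6]. We use it as follows.

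*Comparison rule.* Let $\psi$, $x$ and $\Sigma\succ0$ depend smoothly on $s$. Adding $s^2D+O(s^3)$ to $\Sigma$, where $D\succeq0$, changes the second derivative of $Q$ at $s=0$ by $\operatorname{tr}(RD)\ge0$.

**THEOREM 2** *Let $K=\{y\in\mathbb R^2:y_2\le h(y_1)\}$, where $h:\mathbb R\to\mathbb R$ is concave and strictly decreasing, and let $\gamma(K)=p$. Then $N_{12}\le0$.*

**PROOF.** For a unit vector $\nu\ge0$ put $\Pi=\{y:\nu^Ty\le t\}$ and $\chi=1_K-1_\Pi$. Then $\int\chi\,d\gamma=0$. Define

$$\Delta=\int y\chi\,d\gamma=\phi(t)\nu-g.$$

Since $(\nu^Ty-t)\chi\ge0$, we have $\nu^T\Delta>0$ unless $K=\Pi$. Hence $\nu_1\Delta_1-\nu_2\Delta_2$ is positive at $\nu=(1,0)$ and negative at $\nu=(0,1)$. Choose $\nu>0$ with $\nu_1\Delta_1=\nu_2\Delta_2$. If $K=\Pi$, then $N=0$. Otherwise $\Delta_1,\Delta_2>0$, and neither of $K,\Pi$ contains the other.

Let the boundary of $\Pi$ be the graph of $l$. The set $\{h\ge l\}$ is a nonempty proper closed interval. If it were a half-line with endpoint $\alpha$, one of the functions $(y_1-\alpha)\chi$ and $(y_2-h(\alpha))\chi$ would be everywhere nonnegative and the other everywhere nonpositive. This would give $\Delta_1\Delta_2\le0$. So the interval is bounded, and $K\cap\partial\Pi$ is a segment.

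Let $c$ be the midpoint of this segment and $c\pm(r_1,-r_2)$ its endpoints, where $r_1,r_2\ge0$. As $h$ and $l$ decrease, $K\setminus\Pi$ lies in the rectangle $|y_j-c_j|\le r_j$, $j=1,2$. Likewise, $\Pi\setminus K$ lies in the union of the quadrants

$$\{y_1\le c_1-r_1,\ y_2\ge c_2+r_2\},\qquad\{y_1\ge c_1+r_1,\ y_2\le c_2-r_2\}.$$

Therefore $[(y_1-c_1)(y_2-c_2)+r_1r_2]\chi\ge0$. Integration gives

$$-M_{12}+t\phi(t)\nu_1\nu_2\ge c_1\Delta_2+c_2\Delta_1=t(\nu_1\Delta_2+\nu_2\Delta_1),$$

where the equality holds because $(\Delta_2,\Delta_1)$ is parallel to $\nu$ and $\nu^Tc=t$. Substituting $g=\phi(t)\nu-\Delta$, we find $N_{12}\le-t\Delta_1\Delta_2/\phi(t)\le0$. $\square$

Call a function $\psi(s,y)$ on $\mathbb R\times\mathbb R^2$ *regular* if it is convex and smooth, each derivative of positive order is bounded, and $\partial\psi/\partial y_1$, $\partial\psi/\partial y_2$ have a positive lower bound. Its quantile is denoted by $Q(s,x,\Sigma)$.

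Fix $\lambda\in\mathbb R$ and write $\ell=1+\lambda s$. To a triple $\omega=(u,a,d)$, with $u,a\in\mathbb R^2$ and $d\ge0$, we attach

$$u^\pm=u\pm\sqrt d\,a,\qquad\Sigma=uu^T+d\,aa^T,\qquad H=\tfrac12(ua^T+au^T),$$

$$\Sigma_\omega(s)=(\ell u+sa)(\ell u+sa)^T+d\ell^2aa^T=\ell^2\Sigma+2s\ell H+s^2aa^T.\tag{2.3}$$

**THEOREM 3** *If $\psi$ is regular and the components of $u^+$ and $u^-$ are positive, then for all $x,v\in\mathbb R^2$*

$$Z(x,v,\omega):=\frac{d^2}{ds^2}Q\big(s,x+sv,\Sigma_\omega(s)\big)\Big|_{s=0}\ge0.$$

**PROOF.** We shall show that a penalized version of $Z$ can attain its minimum only where $\Sigma$ is singular.

*Step 1: smoothness.* Let $\Sigma$ range over a compact subset of $\{\Sigma\succeq0:\Sigma_{12}>0\}$. Write $\Sigma=\rho\rho^T+\eta e_2e_2^T$, where $\rho=\Sigma e_1/\sqrt{\Sigma_{11}}>0$ and $\eta=\det\Sigma/\Sigma_{11}\ge0$. Define $\vartheta(r,s,x,\rho)$ by $\psi(s,x+\vartheta\rho)=r$. With $\xi$ standard normal,

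$$F=\mathsf E\,\Phi\big(\vartheta(r,s,x+\sqrt\eta\,\xi e_2,\rho)\big).$$

By implicit differentiation, each derivative of $\vartheta$ is bounded by a polynomial in $|\vartheta|$. So $\Phi(\vartheta)$ has bounded derivatives of all orders. The same holds for $F$, up to $\eta=0$, because $F_\eta=\frac12F_{x_2x_2}$.

Since $\psi$ is Lipschitz, $Q-\psi(s,x)$ is bounded and $\vartheta_r$ has a positive lower bound. Thus $\vartheta$ is bounded for $r=Q$ and $|\xi|\le1$, and $F_r$ has a positive lower bound at $r=Q$. Consequently $w$, its derivatives, and the derivatives of $Q$ of positive order are bounded uniformly in $s,x$.

The components of $\nabla Q=-\nabla F/F_r$ are weighted averages of those of $\nabla_y\psi$, so they lie between two positive constants. For later use, splitting off $\rho\rho^T$ with a small $\rho>0$ shows in the same way that $F$ is smooth and $F_r>0$ at every $\Sigma\succ0$.

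*Step 2: singular $\Sigma$.* Let $u>0$, $\Sigma_{12}>0$ and $\det\Sigma=0$. Then $d=0$, or $a=cu$ for some $c$. If $d=0$, the quantile for small $s$ is $\psi(s,x+sv+t(\ell u+sa))$. If $a=cu$, it is $\psi(s,x+sv+t\sigma(s)u)$, where $\sigma(s)=((\ell+cs)^2+dc^2\ell^2)^{1/2}$ is convex. Both expressions are convex in $s$, the second because $t\ge0$ and $\psi$ increases in $y$. Hence $Z\ge0$.

*Step 3: a direction that reduces $\Sigma$.* Let $u^\pm\ge0$ and $\det\Sigma>0$. Then $d>0$ and $u^+,u^-$ are linearly independent. Given $x$, evaluate $\nabla Q$ at $(0,x,\Sigma)$ and put

$$k=-\frac{a^T\nabla Q}{u^T\nabla Q},\qquad\theta=a+ku,\qquad\tau=k\sqrt d,\qquad b=\frac k{1+\tau^2}.$$

Then $\theta\ne0$ and $\theta^T\nabla Q=0$, so $\theta_1\theta_2<0$. Also $|\tau|<1$, since $(u^\pm)^T\nabla Q=(1\mp\tau)u^T\nabla Q$ is positive.

A dot will denote differentiation with respect to $\omega$ in the direction

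$$\dot u=-\tfrac12k^2u-ba,\qquad\dot a=-bk^2u+(\tfrac12k^2-2bk)a,\qquad\dot d=-1-dk^2+4dbk=-\frac{(1-\tau^2)^2}{1+\tau^2}.$$

Comparing the coefficients of $uu^T$, $ua^T+au^T$ and $aa^T$, and using $k-b=bdk^2$, we obtain

$$\dot\Sigma=-\theta\theta^T,\qquad\dot H=-b\,\theta\theta^T,\qquad(aa^T)^{\textstyle\cdot}=-b^2\theta\theta^T-\Gamma,\tag{2.4}$$

where

$$\Gamma=2bk\,aa^T-b^2k^2(u-dka)(u-dka)^T.$$

With $e=\lambda+b$, formula (2.3) now gives

$$\dot\Sigma_\omega(s)=-(1+es)^2\theta\theta^T-s^2\Gamma.\tag{2.5}$$

Substitution into $\dot u^\pm=\dot u\pm\sqrt d\,\dot a\pm\dot d\,a/(2\sqrt d)$ gives

$$\dot u^\pm=\frac{(1\pm\tau)^2}{4d}\left(\frac{1-\tau^2}{1+\tau^2}\,u^\mp-u^\pm\right).\tag{2.6}$$

*Step 4: the inequality $\operatorname{tr}(R\Gamma)\ge0$ at $s=0$.* Apply (2.2) with the matrix $L$ whose columns are $u^+/\sqrt2$ and $u^-/\sqrt2$. These columns are nonnegative and nonzero, so $K$ satisfies the assumptions of Theorem 2. The vector $g$ is a positive multiple of $(1-\tau,1+\tau)^T$.

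Put $\hat g=g/|g|$ and $\iota=(1,-1)^T$. Then $L\iota=\sqrt{2d}\,a$ and $L\hat g=(u-dka)/\sqrt{1+\tau^2}$. Therefore

$$\operatorname{tr}(R\Gamma)=\frac{bk}{dF_r}\big(\iota^TM\iota-\tau^2\hat g^TM\hat g\big),\qquad bk\ge0.$$

Insert $M=N+t\,gg^T/\phi(t)$. Theorem 2 and $N\succeq0$ give

$$\iota^TN\iota\ge\operatorname{tr}N\ge\tau^2\hat g^TN\hat g.$$

Moreover, $(\iota^Tg)^2=\tau^2(g_1+g_2)^2\ge\tau^2|g|^2$. The inequality follows.

*Step 5: an invariant compact set.* Let $\omega_0$ be the triple in the statement of the theorem, and note that $\Sigma_{12}(\omega_0)>0$. Consider the triples satisfying

$$0\le d\le d(\omega_0),\qquad u^\pm\ge0,\qquad\Sigma_{12}\ge\Sigma_{12}(\omega_0),\qquad\operatorname{tr}\Sigma\le\operatorname{tr}\Sigma(\omega_0).\tag{2.7}$$

For these, $u\ge0$, $2u_1u_2\ge\Sigma_{12}$ and $|u|^2\le\operatorname{tr}\Sigma$. So $u_1,u_2$ lie between positive constants. Since $H_{jj}=u_ja_j$, the length of $a$ is at most a constant times the Frobenius norm $\|H\|$. Thus $|b|\le|k|\le c_1\|H\|$ for a constant $c_1>0$ independent of $x$.

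Let $\Omega$ consist of the triples (2.7) at which

$$J=\log(1+\|H\|^2)+2c_1\operatorname{tr}\Sigma$$

is at most $J(\omega_0)$. This set is compact and contains $\omega_0$.

At a point of $\Omega$ with $\det\Sigma>0$ we have $\dot d<0$, $\dot\Sigma_{12}>0$ and $\operatorname{tr}\dot\Sigma<0$. By (2.4),

$$\dot J\le2c_1|\theta|^2\left(\frac{\|H\|^2}{1+\|H\|^2}-1\right)<0.$$

If $u_j^\pm=0$, then $u_j^\mp>0$, and (2.6) gives $\dot u_j^\pm>0$. Hence a sufficiently short step in the direction $\dot\omega$ stays in $\Omega$.

*Step 6: the maximum principle.* Below, $C$ denotes constants independent of $x,v$, of $\omega\in\Omega$, and of the parameters $\varepsilon,\Lambda>0$. By Step 1 and the convexity of $Q$ in $x$,

$$Z\ge v^T\nabla^2Q\,v-C(1+|v|)\ge-C(1+|v|).$$

Consequently the continuous function

$$W=Z+\varepsilon\exp(\Lambda\operatorname{tr}\Sigma)\,(1+|x|^2+|v|^2)$$

attains its minimum on $\mathbb R^4\times\Omega$. Suppose that $\det\Sigma>0$ at a minimum point. Freeze $\theta$, $e$ and $\dot\omega$ there, and put $\mathcal D=\theta^T\nabla_x+e\,\theta^T\nabla_v$.

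Let $\partial_s$ denote differentiation along $(s,x+sv,\Sigma_\omega(s))$ at $s=0$. Then

$$\nabla_xZ=\partial_s^2\nabla Q,\qquad\nabla_vZ=2\partial_s\nabla Q,\qquad\mathcal D^2Z=\partial_s^2\big[(1+es)^2\theta^T\nabla^2Q\,\theta\big].$$

Put $j(s)=(1+es)^2\theta^Tw$ along the same curve. From (2.1), (2.5) and the vanishing of $\theta^T\nabla Q$ at $s=0$, we get

$$\begin{aligned}\dot Z&=-\tfrac12\mathcal D^2Z-\partial_s^2\big[j\,\theta^T\nabla Q\big]-\operatorname{tr}(R\Gamma)\\&=-\tfrac12\mathcal D^2Z-j(0)\,\theta^T\nabla_xZ-j'(0)\,\theta^T\nabla_vZ-\operatorname{tr}(R\Gamma).\end{aligned}\tag{2.8}$$

By Step 1, $|j(0)|\le C|\theta|$ and $|j'(0)|\le C|\theta|(1+|v|)$.

Write $\varepsilon_1=\varepsilon\exp(\Lambda\operatorname{tr}\Sigma)$. Minimality in $x$ and $v$ gives

$$\nabla_xZ=-2\varepsilon_1x,\qquad\nabla_vZ=-2\varepsilon_1v,\qquad\mathcal D^2Z\ge-2\varepsilon_1(1+e^2)|\theta|^2.$$

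Since $e$ is bounded, (2.8) and Step 4 yield

$$\dot W\le(C-\Lambda)\,\varepsilon_1|\theta|^2(1+|x|^2+|v|^2).$$

For $\Lambda>C$ this is negative, which by Step 5 contradicts minimality. So $\det\Sigma=0$ at the minimum, and $W>0$ there by Step 2. Thus $W>0$ everywhere. Letting $\varepsilon\to0$ gives $Z(x,v,\omega_0)\ge0$. $\square$

## 3 Convexity theorems concerning the function (1.1)

**THEOREM 4** *Let $\sigma_1,\sigma_2$ be positive smooth functions on an open interval. Put $k_j=\sigma_j''/\sigma_j$ and $\mu=\frac12(\sigma_1'/\sigma_1-\sigma_2'/\sigma_2)$, and suppose that throughout the interval*

$$D=\begin{pmatrix}k_1-\mu^2&2\mu^2\\2\mu^2&k_2-\mu^2\end{pmatrix}\succeq0.\tag{3.1}$$

*Let $U_1,U_2$ be independent centred normal vectors of any dimensions, and let $\varphi(s,y_1,y_2)$ be finite and jointly convex. Then $q_p[\varphi(s,\sigma_1(s)U_1,\sigma_2(s)U_2)]$ is convex in $s$ on the interval.*

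**PROOF.** By (3.1), $\sigma_1$ and $\sigma_2$ are convex. We first replace $U_1$ by a scalar variable. Define

$$\varphi^*(s,\eta,y_2)=q_{\Phi(\eta/\sigma_1(s))}\big[\varphi(s,\sigma_1(s)U_1,y_2)\big],\qquad\eta\in\mathbb R.$$

This function is nondecreasing in $\eta$. If $\xi_1$ is standard normal, then $\varphi^*(s,\sigma_1\xi_1,y_2)$ has the same distribution as $\varphi(s,\sigma_1U_1,y_2)$.

To see that $\varphi^*$ is convex, write $U_1=L\xi$ with $\xi$ a standard normal vector. Take points $(s_i,\eta_i,y_2^i)$, $i=0,1$, at which $\varphi^*$ has the values $r_i$. Let a bar denote the average with positive weights $c_0,c_1$. The closed convex sets

$$K_i=\{\xi:\varphi(s_i,\sigma_1(s_i)L\xi,y_2^i)\le r_i\}$$

satisfy $\Phi^{-1}\gamma(K_i)\ge\eta_i/\sigma_1(s_i)$. The numbers $\alpha_i=c_i\sigma_1(s_i)/\sigma_1(\bar s)$ have sum at least 1. On $\alpha_0K_0+\alpha_1K_1$ we have $\varphi(\bar s,\sigma_1(\bar s)L\xi,\bar y_2)\le\bar r$. By Theorem 1 this set has measure at least $\Phi(\bar\eta/\sigma_1(\bar s))$, so $\varphi^*(\bar s,\bar\eta,\bar y_2)\le\bar r$.

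Repeat the construction for $U_2$; this preserves monotonicity in the first scalar variable. We obtain a finite convex function $\psi(s,\eta_1,\eta_2)$, nondecreasing in $\eta_1$ and $\eta_2$. The random variable in the theorem is distributed as $\psi(s,\sigma_1\xi_1,\sigma_2\xi_2)$, with independent standard normal $\xi_1,\xi_2$.

Let $l_1,l_2,\dots$ be affine functions supporting $\psi$ at a dense sequence of points. Their slopes in $\eta_1,\eta_2$ are nonnegative. Hence the functions

$$\frac1j\log\sum_{i=1}^j\exp(jl_i)+\frac{\eta_1+\eta_2}j$$

are regular, and they converge pointwise to $\psi$. Convexity of the quantile passes to the limit, so we may assume that $\psi$ is regular.

It remains to check the second derivative at an arbitrary point. By translation and scaling, take this point to be $s=0$, with $\sigma_1(0)=\sigma_2(0)=1$. Put $\lambda=\frac12(\sigma_1'(0)+\sigma_2'(0))$ and $\mu=\mu(0)$. If $\mu\ne0$, apply Theorem 3 with

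$$x=v=0,\qquad u=(1,1)^T/\sqrt2,\qquad a=\sqrt2\,\mu\,(1,-1)^T,$$

and let $d$ increase to $1/(4\mu^2)$. This shows that the second derivative of the quantile at $0$ is nonnegative along the covariance curve

$$\ell^2I+2s\ell\mu\begin{pmatrix}1&0\\0&-1\end{pmatrix}+2s^2\mu^2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

By continuity the same is true for $\mu=0$. The matrix $\operatorname{diag}(\sigma_1^2,\sigma_2^2)$ equals this curve plus $s^2D(0)+O(s^3)$. The comparison rule finishes the proof. $\square$

The constraint $G(x)\ge p$ is equivalent to $\Psi_p(x)\le0$, where

$$\Psi_p(x)=q_p\big[\max_i(Ax-\beta)_i\big].\tag{3.2}$$

**THEOREM 5** *Let the entries of $(A,-\beta)$ be jointly normal with arbitrary expectations, and suppose that (1.3) holds with $\kappa=2$. Then, for $1/2\le p<1$, the function $\Psi_p$ and the set $\{x:G(x)\ge p\}$ are convex. More generally, $\{x:\mathsf P(Ax-\beta\in K)\ge p\}$ is convex for every closed convex $K\subset\mathbb R^m$.*

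**PROOF.** If $S=0$, then $X$ is constant and there is nothing to prove. Otherwise we first remove degeneracy. Choose $z_0$ with $z_0^TSz_0=1$, and let $C$ be the covariance matrix of $Xz_0$. Then $c(y)\le y^TCy\le2c(y)$. Add to $X$ the matrix

$$\sqrt\varepsilon\,C^{1/2}\Xi_1+\sqrt\varepsilon\,\Xi_2(S+\varepsilon I)^{1/2},$$

where the entries of $\Xi_1,\Xi_2$ are standard normal and independent of each other and of $X$. This adds $\varepsilon(y^TCy)I+\varepsilon|y|^2(S+\varepsilon I)$ to $T(y)$. Condition (1.3) still holds with $\kappa=2$, now for $S+\varepsilon I$ and $c(y)+\varepsilon|y|^2$. The quantiles converge as $\varepsilon\to0$. We may therefore assume that $S\succ0$ and that $Xz$ is nondegenerate for all $z\ne0$.

The function $\Psi(z)=q_p[\max_i(Xz)_i]$ on $\mathbb R^{n+1}$ is then smooth away from the origin. It is positively homogeneous, so its Hessian at $z$ annihilates $z$. It thus suffices to show that the second derivative of $\Psi(z+sh)$ at $0$ is nonnegative when

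$$z^TSz=1,\qquad z^TSh=0,\qquad h^TSh=8.$$

Write the covariance matrix of $X(z+sh)$ as $\Sigma+2sH+s^2V$, with symmetric coefficients. Fix $y$ and put $c=c(y)$. By (1.3), the eigenvalues of

$$B=\begin{pmatrix}y^T\Sigma y&y^THy/\sqrt8\\y^THy/\sqrt8&y^TVy/8\end{pmatrix}$$

lie in $[c,2c]$. Hence $B_{22}\ge B_{11}/2$. The first diagonal entry of $(B-cI)(2cI-B)\succeq0$ gives

$$B_{12}^2\le3cB_{11}-2c^2-B_{11}^2=\tfrac18B_{11}^2-2\big(c-\tfrac34B_{11}\big)^2\le\tfrac18B_{11}^2.$$

Since $y$ is arbitrary,

$$-\Sigma\preceq H\preceq\Sigma,\qquad V\succeq4\Sigma.\tag{3.3}$$

By (3.3) there are independent centred normal vectors $U_1,U_2$ with covariance matrices $(\Sigma+H)/2$ and $(\Sigma-H)/2$. For $\delta>0$ put

$$\sigma_{1,2}(s)^2=1\pm2s+(4+\delta)s^2.$$

At $s=0$ we have $\mu=1$ and $k_1=k_2=3+\delta$, so $D\succ0$ near $0$. Apply Theorem 4 to

$$\varphi(s,y_1,y_2)=\max_i\big((\mathsf EX)(z+sh)+y_1+y_2\big)_i.$$

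The covariance matrix of $\sigma_1U_1+\sigma_2U_2$ is $\Sigma+2sH+(4+\delta)s^2\Sigma$. Along this curve, therefore, the second derivative of the quantile at $0$ is nonnegative. Let $\delta\to0$, and then use the comparison rule with the matrix $V-4\Sigma\succeq0$. It follows that the Hessian of $\Psi$ is positive semidefinite. Hence $\Psi_p(x)=\Psi(x,1)$ is convex.

If $K=\{y:Ey\le b\}$ is a polyhedron, the matrix $(EA,-E\beta-b)$ again satisfies (1.3), so the assertion holds for $K$. Any closed convex $K$ is the intersection of a decreasing sequence of polyhedra. Its feasible set is the intersection of their feasible sets. $\square$

Each of the following implies the assumption of Theorem 5.

- The covariance matrix of the stacked columns of $X$ lies between $S\otimes C$ and $2S\otimes C$ for some $S,C\succeq0$. Equality with $S\otimes C$ is the case of [14, Theorem 3].
- The rows are independent, and the covariance matrix of row $i$ lies between $c_iS$ and $2c_iS$. This extends [14, Theorem 4].
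- The variances of the entries have the product form $c_is_j$, and the absolute correlations of each random entry with all the others sum to at most $1/3$. Indeed, the correlation matrix of the random entries then has its spectrum in $[2/3,4/3]$.

For a sum of two independent matrices of Prékopa's type, a larger deviation from proportionality is possible.

**THEOREM 6** *The conclusions of Theorem 5 remain true if the assumption (1.3) is replaced by (1.4) with $\kappa=9$.*

**PROOF.** Adding $\varepsilon I$ to both $S_j$ and passing to the limit, we may assume that $S_1,S_2\succ0$. Take $z=(x,1)$ and a nonzero $h$ with last component $0$. Put $\sigma_j(s)^2=(z+sh)^TS_j(z+sh)$. The centred part of $X(z+sh)$ is distributed as $\sigma_1U_1+\sigma_2U_2$, with independent $U_j\sim\mathrm N(0,C_j)$. We verify (3.1).

The Gram matrix of $z+sh$ and $h$ with respect to $S_j$ is $\sigma_j^2B_j$, where

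$$B_j=\begin{pmatrix}1&a_j\\a_j&a_j^2+k_j\end{pmatrix},\qquad a_j=\sigma_j'/\sigma_j,\qquad k_j>0.$$

The eigenvalues of $B_1^{-1}B_2$ have sum $(k_1+k_2+4\mu^2)/k_1$ and product $k_2/k_1$. The larger is at most 9 times the smaller. With $r=\sqrt{k_1k_2}$, this gives

$$k_1+k_2+4\mu^2\le\tfrac{10}3r.$$

Since $k_1+k_2\ge2r$, we get $r\ge3\mu^2$ and $\operatorname{tr}D\ge0$. Furthermore,

$$\det D=r^2-\mu^2(k_1+k_2)-3\mu^4\ge(r-3\mu^2)\big(r-\tfrac13\mu^2\big)\ge0.$$

By Theorem 4, $\Psi_p$ is convex on every line. Condition (1.4) is preserved when the rows are replaced by linear combinations, so general sets $K$ are handled as before. $\square$

**THEOREM 7** *For each $\kappa>2$ there is a normal matrix with $m=2$, $n=1$, satisfying (1.3), for which $\{x:G(x)\ge1/2\}$ is not convex. The same holds with (1.4) in place of (1.3), for each $\kappa>9$.*

**PROOF.** Let $X_0$ be a centred normal $2\times2$ matrix such that $(Y_1,Y_2)^T=X_0(x,1)^T$ is nondegenerate for all $x$. Let $\rho(x)$ be the conditional standard deviation of $Y_2$ given $Y_1$. Suppose that $\rho(\pm x_0)<\rho(0)$ for some $x_0$, and choose $c$ with

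$$\sqrt{2/\pi}\,\rho(\pm x_0)<c<\sqrt{2/\pi}\,\rho(0).$$

Consider the two inequalities $Y_1\pm\varepsilon Y_2\le\varepsilon c$. Their matrix inherits (1.3) or (1.4) from $X_0$. If $f_x$ is the density of $Y_1$, differentiation at $\varepsilon=0$ gives

$$G(x)=\mathsf P\big(Y_1\le\varepsilon(c-|Y_2|)\big)=\tfrac12+\varepsilon f_x(0)\big(c-\sqrt{2/\pi}\,\rho(x)\big)+o(\varepsilon).$$

For small $\varepsilon>0$ we obtain $G(\pm x_0)>1/2>G(0)$. So it is enough to find $X_0$ for which $\rho$ has a strict local maximum at $0$.

For (1.3), take $X_0=\Xi+\sqrt{\kappa-1}\,\zeta I$, where $\zeta$ and the entries of $\Xi$ are independent and standard normal. Then $T(y)=|y|^2I+(\kappa-1)yy^T$, so (1.3) holds with $S=I$. Here

$$\rho(x)^2=\frac{\kappa(1+x^2)^2}{1+\kappa x^2}=\kappa\big(1+(2-\kappa)x^2\big)+O(x^4),$$

which has the required maximum when $\kappa>2$.

For (1.4), put $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so that $r>1/2$ when $\kappa>9$. Take independent centred normal row vectors with covariance matrices

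$$S_\pm=\begin{pmatrix}1&\pm r\\\pm r&1\end{pmatrix},$$

and let the rows of $X_0$ be their sum and their difference. Then (1.4) holds with $S_1=S_+$ and $S_2=\sqrt\kappa\,S_-$, and

$$\rho(x)^2=2(1+x^2)-\frac{8r^2x^2}{1+x^2}=2+2(1-4r^2)x^2+O(x^4).$$

This again has a strict local maximum at $0$. $\square$

Theorem 7 concerns the classes (1.3) and (1.4). We do not claim that 2 is optimal for the narrower classes listed after Theorem 5.

## 4 Algorithmic solution of Problem (1.2)

Under the assumptions of Theorem 5 or Theorem 6, Problem (1.2) is equivalent to the convex program

$$\Psi_p(x)\le0,\qquad x\in\mathcal X,\qquad\min f(x).\tag{4.1}$$

In particular, every local minimum of (1.2) is global.

Let $\bar y(x)$ and $\Sigma(x)$ be the expectation and covariance matrix of $Ax-\beta$, and suppose that $\Sigma(x)\succ0$ on $\mathcal X$. Take $\psi(y)=\max_iy_i$ in Section 2. Then $F$ is an $m$-dimensional normal distribution function evaluated at $(r,\dots,r)$, and $\Psi_p(x)$ is the unique root $r$ of $F(r,\bar y(x),\Sigma(x))=p$. By (2.1),

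$$\frac{\partial\Psi_p}{\partial x_j}=-\frac1{F_r}\left[\nabla F^T\frac{\partial\bar y}{\partial x_j}+\frac12\operatorname{tr}\left(\nabla^2F\,\frac{\partial\Sigma}{\partial x_j}\right)\right],\tag{4.2}$$

where $\nabla$ refers to the expectation. Conditioning on one or two components expresses these derivatives of $F$ through normal distribution functions of lower dimension. The correlation matrix of $Ax-\beta$, which is constant in [14], may now vary with $x$, and the trace term accounts for this.

Because $\Psi_p$ is convex on the whole space, every trial point $x^k\in\mathcal X$ yields an inequality

$$\Psi_p(x^k)+\nabla\Psi_p(x^k)^T(x-x^k)\le0$$

satisfied by all feasible points. This is so even when $G(x^k)<1/2$. If $\mathcal X$ is a bounded polyhedron and $f$ is linear, Kelley's cutting plane method [10] therefore applies to (4.1), and no feasible starting point is needed.
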